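# CONVEX POLYNOMIAL PROGRAMS TREATED BY STATIONARY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Support planes turn a convex program into a linear program with infinitely many unrelated constraints. We show that for polynomial data it is enough to repeat one finite block of constraints. The epigraph of every convex polynomial is exactly the projection of such a stationary linear system, and the truncations of the system converge geometrically on bounded sets. The same holds for every convex semialgebraic body with $C^\infty$ boundary. No curvature assumption is made. Consequently, for fixed dimension and degree, a convex polynomial bounded by 1 on the unit cube is approximated there within $\varepsilon$ by a linear program of size $O(\log 1/\varepsilon)$. This order is optimal unless the polynomial is affine. The data of the linear programs are real, and the constants are not explicit.

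## 1. *Introduction.*

We study the usual convex program.

*Program P. Given convex functions $g_0,\dots,g_m$ on $R^n$, find $M_P=\inf g_0(z)$ subject to $g_j(z)\le 0$ for $j=1,\dots,m$.*

Duffin [6] treated this program by replacing each function with its support planes. The resulting linear program is exact, but it has a separate datum for every support plane. Moreover, a number of planes growing like a power of $1/\varepsilon$ must be kept to reach accuracy $\varepsilon$. We ask whether the passage to linear programming can be exact, finitely described and rapidly convergent all at once.

DEFINITION. A *staircase system* in the variable $z$ is a system

$$A_0z+B_0w_0\ge c_0,\qquad Aw_k+Bw_{k+1}\ge 0\quad(k=0,1,2,\dots),$$

where $A_0,B_0,c_0,A,B$ are finite real arrays independent of $k$. The set of $z$ for which it is solvable is denoted by $\Omega_\infty$. Keeping only the blocks $k<T$, where $T\ge1$, gives a polyhedron $\Omega_T\supset\Omega_\infty$.

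These are the constraints of a deterministic, stationary, infinite horizon linear program. The set $\Omega_T$ is described by $O(T)$ variables and inequalities.

THEOREM 1. *Let $g$ be a convex polynomial of degree at most $d$ on $R^n$. There is a staircase system for which $\Omega_\infty$ is the epigraph of $g$, and $\Omega_T$ is the epigraph of a polyhedral function $g_T$ with*

$$0\le g(z)-g_T(z)\le C\theta^T(1+\|z\|)^{2d},\qquad z\in R^n .$$

*Here $C$ and $\theta<1$ depend only on $g$.*

THEOREM 2. *Let $\Omega$ be a compact convex semialgebraic set with $C^\infty$ boundary and with $0$ in its interior. There are a staircase system and constants $C$ and $\theta<1$ such that $\Omega_\infty=\Omega$ and $\Omega_T\subset(1+C\theta^T)\Omega$.*

THEOREM 3. *Let $g$ be a convex polynomial of degree at most $d$ on $R^n$, with $|g|\le1$ on $[-1,1]^n$, and let $0<\varepsilon<1/2$. Some linear program with at most $c(n,d)\log(1/\varepsilon)$ variables and inequalities, whose right side is affine in $z$, has value within $\varepsilon$ of $g(z)$ throughout this cube. If $g$ is not affine, every program with this accuracy has at least $\frac12\log_2(1/\varepsilon)-c(g)$ inequalities.*

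Section 9 applies Theorem 1 to Program P.

The closest earlier result is due to Ben-Tal and Nemirovski [4]. They approximated second-order cones, and hence convex quadratic constraints, by linear programs of logarithmic size. Our lower bound is their count of faces. For $z^2$, the sawtooth series used by Yarotsky [15] is a prototype of a stationary description.

Other sets can be reached through exact conic representations. Scheiderer obtained second-order cone representations for closed convex semialgebraic sets in the plane [11], and for smooth semialgebraic bodies of strictly positive curvature [12]. Helton and Nie [7] obtained semidefinite representations under curvature or sum-of-squares hypotheses, which convex polynomials need not satisfy [2]. The difficulty addressed here is vanishing curvature in several variables. We know of no earlier logarithmic bound, or exact stationary description, for the classes in Theorems 1 and 2.

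Following Yannakakis [14], we factor the slack between a point and a support plane. For a function $f$ this slack is

$$D_f(x,y)=f(x)-f(y)-\nabla f(y)\cdot(x-y).$$

Each block of the staircase accounts for one digit of suitable coordinates of $x$ and $y$. Near a flat point, digits are read only down to a certain scale. The remaining slack is then magnified, and it belongs to a point that is less flat.

Digit constructions for distance matrices occur in Hrubeš [8], and colorings of separated cells in Kwan, Sauermann and Zhao [9]. The normal form at a flat point is that of Schulz [13]. The induction resembles resolution by weighted blowing up [1].

## 2. *Stationary kernels.*

A *kernel* is a real function on a product $X\times Y$. Let $\mathcal R$ be the ring of finite sums $\sum a_i(x)b_i(y)$ with bounded factors. Let $\mathcal R_+$ consist of those sums whose factors are also nonnegative.

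DEFINITION. A kernel $K$ is *stationary*, written $K\in\mathcal S$, if $K(x,y)=\Phi(\iota x,\iota' y)$ for maps $\iota:X\to X'$ and $\iota':Y\to Y'$ and a kernel $\Phi\in\mathcal R$ on $X'\times Y'$ with the following property. There are self-maps $x\mapsto x^+$ of $X'$ and $y\mapsto y^+$ of $Y'$, and a number $0<\theta<1$, such that

$$\Phi(x,y)-\theta\,\Phi(x^+,y^+)\in\mathcal R_+ .\tag{1}$$

The letter $J$ will denote the ideal of $\mathcal R$ generated by a given finite list of kernels, restricted to the rectangle under discussion.

LEMMA 1.

(a) *$\mathcal S$ contains $\mathcal R_+$. It is closed under addition, under multiplication by $\mathcal R_+$, and under separate substitutions for $x$ and $y$.*

(b) *A kernel in $\mathcal R$ with values in $\{0\}\cup[c,\infty)$, where $c>0$, lies in $\mathcal R_+$.*

(c) *If $X$ and $Y$ have finite partitions such that $K\in\mathcal S+J$ on each product of pieces, then $K\in\mathcal S+J$.*

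(d) *Let $X_0,Y_0$ be compact subsets of metric spaces $X,Y$. If $K\in\mathcal S+J$ on a product neighborhood of each pair in $X_0\times Y_0$, then the same holds on a product of neighborhoods of $X_0$ and $Y_0$.*

*Proof.* (a) For $\mathcal R_+$ use identity maps. Closure under substitution is immediate. A bounded nonnegative factor $a(x)b(y)$ is handled by adjoining $a$ and $b$ to the states as constants. We may raise $\theta$ to any $\theta'<1$ by giving the second state a factor in $[0,1]$ that is multiplied by $\theta/\theta'$ at each step. Two kernels with the same $\theta$ are added by taking product state spaces.

(b) Write $K=a(x)\cdot b(y)$, and choose $\eta>0$ with $\eta\|b(y)\|_1\le c$ for all $y$. Take finite partitions so fine that each $a_i$ varies by at most $\eta$ on a piece, and $K$ varies by less than $c$ on a product of pieces. On such a product, either $K=0$ or $K\ge c$. In the second case fix $x_0$ in the piece and put $a_i'=a_i(x)-a_i(x_0)$. Then

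$$K=\big[K(x_0,y)-\eta\|b\|_1\big]+\sum_i(\eta+a_i')\max(b_i,0)+\sum_i(\eta-a_i')\max(-b_i,0).$$

(c) Multiply by the indicators of the rectangles and add.

(d) By compactness, one radius $\eta$ serves for all pairs in $X_0\times Y_0$. Cover each compact set by finitely many $\eta$-balls centered in it, and apply (c). ∎

## 3. *The linear program of a stationary kernel.*

LEMMA 2. *Let $a(x)$, $b(y)$ and $e$ be vectors in $R^k$ with $e\cdot a(x)=1$. Suppose that $b(y)\cdot a(x)$ is stationary. Then there is a staircase system in $\xi\in R^k$ such that $\Omega_\infty$ contains all nonnegative combinations of the $a(x)$, and*

$$b(y)\cdot\xi\ge-C\theta^T\,e\cdot\xi\qquad(\xi\in\Omega_T,\ y\in Y).\tag{2}$$

*The sizes of the arrays and the constants depend only on $k$ and the data in* (1).

*Proof.* Write $\Phi=u(x)\cdot v(y)$ with $\|u\|_\infty\le M$. Write the kernel (1) as $f(x)\cdot g(y)$ with $f,g\ge0$. Let $L_0$ be the span of the vectors $(a(x),u(\iota x))$ for $x\in X$. Let $L$ be the span of the vectors $(u(x),u(x^+),f(x))$ for $x\in X'$.

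Take unknowns $w_j=(\rho_j,u_j,f_j)$. Impose $(\xi,u_0)\in L_0$ and $\rho_0=e\cdot\xi$, and for every $j\ge0$ impose

$$(u_j,u_{j+1},f_j)\in L,\qquad f_j\ge0,\qquad \rho_{j+1}=\rho_j,\qquad\|u_{j+1}\|_\infty\le M\rho_{j+1}.$$

The orbit of $\iota x$ gives a solution with $\xi=a(x)$, and the solutions form a convex cone.

By linearity, every solution satisfies $b(y)\cdot\xi=v(\iota'y)\cdot u_0$. Likewise, for $y\in Y'$,

$$v(y)\cdot u_j-\theta\,v(y^+)\cdot u_{j+1}=g(y)\cdot f_j\ge0 .$$

Apply this $T$ times and use the bounds on $v$ and $u_T$. This gives (2). ∎

## 4. *The digit lemma.*

Let $X_1\supset X_2\supset\cdots$ and $Y_1\supset Y_2\supset\cdots$ be sets. A statement holds *eventually* if it holds on $X_j\times Y_j$ for large $j$.

Suppose each point has a *position* $\Theta\in R^N$ and a *scale* $s\in\{0\}\cup2^{\mathbb Z}$. Assume that both tend to zero uniformly as $j\to\infty$, and that $\Theta\in s\mathbb Z^N$ whenever $s>0$. We write $\Theta,s$ for the values at $x$, and $\Theta',s'$ for those at $y$. The case $N=0$ is allowed.

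Introduce free variables $h\in R^N$ and $\sigma\ge0$, and put

$$\lambda=|h|+\sigma+s',$$

where $|\cdot|$ is the maximum norm. A *form of order $b$* is a finite sum $F$ of terms

$$\kappa(x,y)\,h^\gamma\sigma^\beta(s')^{\beta'},\qquad \kappa\in\mathcal R,\quad \beta,\beta'\ge0,\quad \gamma_1+\dots+\gamma_N+\beta+\beta'\ge b .$$

The exponents $\beta,\beta'$ are real. Thus $F=O(\lambda^b)$ for $\lambda\le1$. Two kinds of kernels in $\mathcal R$ are attached to a form of specified order $b$.

- Its *trace* $F^\circ$ is its value at $h=\Theta-\Theta'$, $\sigma=s$.
- For $\varrho\in2^{\mathbb Z}$ and $\nu\in R^N$, its *magnification* $F^{\varrho,\nu}$ is $(s')^{-b}$ times its value at $h=s'\nu$, $\sigma=\varrho s'$. This is defined on the rectangle where $s,s'>0$.

DIGIT LEMMA. *Let $F$ be a form of order $b>0$. Let $Z_i$ be finitely many forms of orders $b_i\in[0,b)$ whose traces lie in $J$. Assume the following.*

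(H1) *For some $0<c\le1$, eventually $F\ge c\lambda^b$ whenever $\lambda\le c$ and $\min(\sigma,s')\le c\lambda$. When $s=0$, this is required only for $\sigma=0$.*

(H2) *For each $(\varrho,\nu)$, eventually $F^{\varrho,\nu}\in\mathcal S+\sum_i\mathcal R\,Z_i^{\varrho,\nu}$.*

*Then eventually $F^\circ\in\mathcal S+J$.*

*Proof. Step 1: removal of the pairs that* (H1) *does not cover.* Let $\mathcal E$ be the finite set of $(\varrho,\nu)$ such that

$$\nu\in\min(\varrho,1)\mathbb Z^N,\qquad \min(\varrho,1)>c(|\nu|+\varrho+1).$$

For each of these write $F^{\varrho,\nu}=K+\sum C_iZ_i^{\varrho,\nu}$ with $K\in\mathcal S$. Extend $K$ and the $C_i$ by zero, and define

$$G_{\varrho,\nu}=(\sigma s'/\varrho)^{b/2}K+\sum_i(\sigma s'/\varrho)^{(b-b_i)/2}C_iZ_i .$$

This is a form of order $b$ with trace in $\mathcal S+J$. It equals $F$ at $h=s'\nu$, $\sigma=\varrho s'$ when $s,s'>0$. Since $\sigma s'\le\lambda\min(\sigma,s')$, there is $b_0>0$ such that

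$$|G_{\varrho,\nu}|\le C\lambda^b\big(\min(\sigma,s')/\lambda\big)^{b_0}.\tag{3}$$

Let $L=2^\ell$ be large. Color the points with $s>0$ by the residues of $\log_2s$ modulo $\ell$ and of $\Theta/s$ modulo $L$. Give the points with $s=0$ one further color. By Lemma 1(c), we may fix the colors of $x$ and $y$.

Call $(h,\sigma)$ *admissible* for $(x,y)$ if $\lambda\le c$, $\sigma\in L^{\mathbb Z}s$, and, in case $ss'>0$,

$$h\in\sigma\Theta/s-\Theta'+L\min(\sigma,s')\mathbb Z^N .$$

We claim that there is a form $\tilde F$, equal to $F$ or to some $F-G_{\varrho,\nu}$, such that at every admissible point

$$\tilde F\ge\tfrac c2\lambda^b,\qquad\text{or else}\qquad \tilde F=0\ \text{ and }\ |h|\le s'/c.\tag{4}$$

If $ss'=0$, take $F$. Otherwise attach the pair $(\varrho,\nu)=(\sigma/s',h/s')$ to each admissible point. Then $\nu\in\min(\varrho,1)\mathbb Z^N$. The colors determine $\varrho$ up to a power of $L$. Given $\varrho$, they determine $\nu$ modulo $L\min(\varrho,1)$.

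If no attached pair lies in $\mathcal E$, take $F$ and use (H1). If an attached pair $(\varrho_0,\nu_0)$ lies in $\mathcal E$, take $F-G_{\varrho_0,\nu_0}$. The second alternative of (4) holds at the points attached to $(\varrho_0,\nu_0)$. At every other admissible point, $\min(\sigma,s')/\lambda=O(1/L)$, with a constant depending only on $c$. For large $L$, (H1) and (3) then give the first alternative.

It remains to prove that $\tilde F^\circ$ is eventually stationary.

*Step 2: reading digits.* Let $|\tilde F|\le C\lambda^b$. Choose a power $M$ of $L$ with $M^{-b}\max(1,4^{b+1}C/c)\le\frac12$. Put

$$\theta=M^{-b},\qquad\eta=\frac1{8M},\qquad\varepsilon_0=\min\Big(\frac1L,\frac{c\eta}2\Big),\qquad\Gamma=\frac{c\eta^b}4 .$$

Fix $k_0$ with $M^{-k_0}\le c$. The states are the pairs $(x,k)$ and $(y,l)$ with $k,l\ge k_0$. The successor maps increase $k$ and $l$ by one. A state $(x,k)$ is *active* if $M^ks\le\varepsilon_0$, and similarly for $(y,l)$.

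Divide the torus $R^N/\mathbb Z^N$ into cubes of side $\eta$. Two states are *close* if the cubes containing $M^k\Theta$ and $M^l\Theta'$ touch. In that case $M^k\Theta-M^l\Theta'$ has a unique representative $\hat h$ modulo $\mathbb Z^N$ with $|\hat h|\le2\eta$. Define

$$\Phi=\begin{cases}0&\text{if a state is inactive,}\\ \Gamma&\text{if both are active and they are not close,}\\ M^{bl}\tilde F\ \text{ at }\ h=M^{-l}\hat h,\ \sigma=M^{k-l}s&\text{if both are active and they are close.}\end{cases}$$

On each pair of touching cubes, $\hat h$ is a difference of bounded functions of the two states. Since $\tilde F$ has order $b$, it follows that $\Phi\in\mathcal R$.

In the third case, $\hat\lambda=M^l\lambda=|\hat h|+M^ks+M^ls'$ is at most $4\eta$. The point $(h,\sigma)$ is admissible, because $M^{-l}\ge Ls'$ and all nonzero scales are powers of two. By the choice of $M$, we have $\theta|\Phi|\le\Gamma/2$ everywhere.

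Let $\Psi$ be the kernel (1). If a state is inactive, so is its successor, and $\Psi=0$. If the states are active and not close, then $\Psi\ge\Gamma/2$. Suppose they are active and close, so that $|M\hat h|\le1/4$. There are three cases.

1. A successor is inactive. Then $\hat\lambda\ge\varepsilon_0/M$ and $\Psi=\Phi$. By (4), $\Psi$ is zero or at least $\frac c2(\varepsilon_0/M)^b$.

2. The successors are active and close. Their representative is $M\hat h$. Hence $h$ and $\sigma$ are unchanged, and $\Psi=0$.

3. The successors are active and not close. Then $|M\hat h|\ge\eta$. The second alternative of (4) would give $|M\hat h|\le\varepsilon_0/c<\eta$, so the first holds. Thus $\Phi\ge\frac c2(\eta/M)^b=2\theta\Gamma$, and $\Psi\ge\theta\Gamma$.

Lemma 1(b) gives $\Psi\in\mathcal R_+$. Eventually the states $(x,k_0)$ and $(y,k_0)$ are active and close, with $\hat h=M^{k_0}(\Theta-\Theta')$. At these states $\Phi=M^{bk_0}\tilde F^\circ$, so $\tilde F^\circ\in\mathcal S$. ∎

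## 5. *Weights at a flat point.*

Fix $n$, an even integer $d\ge2$, an integer $d'\ge2d$, and $\delta>0$. In Sections 5 and 6, the polynomials $p,q$ are taken modulo affine functions. Their coefficients are $p_\alpha,q_\alpha$, for multi-indices $\alpha$ of degree at least two. Let $j_xq$ be the Taylor polynomial of $q$ of degree $2d$ at $x$.

A *row* is a pair $(p,x)$ with $\deg p\le2d$. A *column* is a triple $(q,y,r)$ in which $\deg q\le d'$, the polynomial $r$ has terms of degrees $d+1,\dots,d'$ only, and

$$\nabla^2q(x)\succeq-\|x-y\|^dI\qquad\text{for }\|x-y\|\le\delta.\tag{5}$$

The kernel and ideal to be studied are

$$D=D_q(x,y)+r(x-y),\qquad J=(\text{coefficients of }j_xq-p).\tag{6}$$

Theorem 1 concerns the case in which $p=q$ is convex and $r=0$. The induction needs $p\ne q$. The term $r$ and the tolerance in (5) are needed for Theorem 2.

For $e\neq0$, let $o(e)$ be the order of vanishing of $D_q(y+\tau e,y)$ at $\tau=0$. A column has *finite type* if $o(e)\le d$ for every $e\ne0$.

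Fix such a column, and move $y$ to the origin. By (5), the function $f(u)=D_q(u,0)+\|u\|^{d+2}$ is convex and nonnegative near $0$. It has the same orders. The inequality

$$2f(\tau(e+e'))\le f(2\tau e)+f(2\tau e')$$

shows that $V_k=\{0\}\cup\{e:o(e)\ge k\}$ is a subspace. Choose an orthonormal basis $e_i$, with orders $k_i$, such that $V_k=\operatorname{span}\{e_i:k_i\ge k\}$. The *index* of the column is $\sum k_i=\sum_{k\ge1}\dim V_k$.

Give $u_i$ the weight $\mu_i=2/k_i\in[2/d,1]$. Put

$$[\alpha]=\sum\mu_i\alpha_i,\qquad\Lambda_s=\operatorname{diag}(s^{\mu_i}).$$

A monomial of degree at least two is *low* if $[\alpha]<2$. Write $u=(t,v)$, where $t$ consists of the coordinates of weight 1.

LEMMA 3. *In these coordinates $q=P+(\text{terms of weight}>2)$. The polynomial $P$ has weight 2, is convex on $R^n$, and is positive away from $0$.*

*Proof.* For bounded $u$ and small $s$, convexity gives

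$$0\le f(\Lambda_su)\le\frac1n\sum_if(ns^{\mu_i}u_ie_i)=O(s^2).\tag{7}$$

So there are no low terms, and $P=\lim_{s\to0} s^{-2}f\circ\Lambda_s$ is convex and nonnegative.

The zero set of $P$ is convex and contains the line through any two of its points. It is therefore a subspace, and it is invariant under $\Lambda_s$. If nonzero, it contains some $e\ne0$ supported on coordinates with a common order $k$. Then $o(e)>k$, contrary to the choice of basis. ∎

A *model* is a convex polynomial on $R^n$ of the form $P+(\text{low terms})$.

A *frame* is a map $g_\Theta(u)=a+Uu$, where $U$ has ones on the diagonal and its other entries $U_{ij}$ vanish unless $\mu_j<\mu_i$. The vector $\Theta\in R^N$ lists $a$ and the free entries of $U$. Frames form a group, and composition with a frame takes models to models.

Give $a_i$ the weight $\mu_i$, and $U_{ij}$ the weight $\mu_i-\mu_j$. Write $\Theta=(a_t,\varphi)$, where $a_t$ is the $t$-part of $a$. All coordinates of $\varphi$ have weights in $(0,1)$.

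LEMMA 4.

(a) *Every model has degree at most $d$, is strictly convex, and is unchanged by translations in $t$.*

(b) *There is a linear map $\pi$ from polynomials to $\varphi$-space such that $\varphi\mapsto\pi(P\circ g_{(0,\varphi)})$ has derivative $I$ at $0$. Each component of $\pi$ of weight $\omega$ involves only coefficients of weight $2-\omega$.*

(c) *Let $\bar q$ be a model with $\pi\bar q=0$, and let $z=(t,v)$. If $(\bar q,v)\ne(P,0)$, then the column $(\bar q,z,0)$ has finite type and smaller index.*

*Proof.* (a) The degree bound follows from $\mu_i\ge2/d$. Given $e\ne0$, let $k$ be the largest $k_i$ on its support. Let $e'$ be the part of $e$ on the coordinates with $k_i=k$. For any model $\bar q$ and any $z$, counting weights shows that

$$\bar q(z+\tau e)\ \text{ has degree }k\text{ in }\tau,\text{ with leading coefficient }P(e')>0.\tag{8}$$

Hence $\bar q$ is strictly convex.

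Next, $\bar q$ has the form $Q(t)+\sum t_iq_i(v)+q_*(v)$ with $Q$ quadratic. It is convex in $v$ for every $t$, so each $q_i$ is affine. A translation in $t$ therefore adds only an affine function.

(b) The derivative of $P\circ g_{(0,\varphi)}$ along a coordinate of weight $\omega$ is $\partial_iP$ or $u_j\partial_iP$. This has weight $2-\omega>1$, so it contains no affine term.

Suppose a linear combination of these derivatives vanishes. Then $P$ is constant along the flow of an affine vector field with nilpotent linear part. The orbits are polynomial curves lying in bounded level sets, so they are constant, and the field is zero. The derivative is thus injective. Choose a left inverse weight by weight.

(c) Put $W_k=\operatorname{span}\{e_i:k_i<k\}$, and let $\bar V_k$ be the subspaces belonging to $(\bar q,z,0)$. By (8), this column has finite type and $\bar V_k\cap W_k=0$. So its index is smaller unless $\bar V_k\oplus W_k=R^n$ for all $k$.

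Suppose the latter holds. Choose $U$ with $Ue_j\in(e_j+W_{k_j})\cap\bar V_{k_j}$, and let $g(u)=z+Uu$. This is a frame. The model $\bar q\circ g$ has order at least $k_j$ along $e_j$ at the origin. By the estimate (7), it has no low terms. Hence $\bar q=P\circ g_\Theta$, where $g_\Theta=g^{-1}$.

Multiply each coordinate of $\Theta$ of weight $\omega$ by $\tau^\omega$. This replaces $\bar q$ by $\tau^2\bar q\circ\Lambda_{1/\tau}$, which $\pi$ still annihilates. By (a), the $t$-translation has no effect, so $\pi(P\circ g_{(0,\varphi_\tau)})=0$. As $\tau\to0$ we have $\varphi_\tau\to0$, and local injectivity in (b) forces $\varphi=0$.

Thus $g$ is a translation in $t$. This gives $(\bar q,v)=(P,0)$, which was excluded. ∎

## 6. *The key theorem.*

THEOREM 4. *Let $(q_0,x_0,r_0)$ be a column of finite type. Then $D\in\mathcal S+J$ on the product of a neighborhood of the row $(j_{x_0}q_0,x_0)$ and a neighborhood of that column.*

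*Proof.* We use induction on the index. Take $x_0=0$, the coordinates of Section 5, and $p_0=j_0q_0$. We apply the Digit Lemma to shrinking neighborhoods of the given row and column.

*Step 1: rescaling.* For a frame $\Theta$ and $\lambda>0$, put

$$q^{\Theta,\lambda}=\lambda^{-2}q\circ g_\Theta\circ\Lambda_\lambda,\qquad y^{\Theta,\lambda}=\Lambda_\lambda^{-1}g_\Theta^{-1}y,\qquad r^{\Theta,\lambda}=\lambda^{-2}r\circ U\Lambda_\lambda .$$

Let $\Theta\to0$ and $\lambda\to0$. Since $\|U\Lambda_\lambda\|=O(\lambda^{2/d})$, the right side of (5) acquires a factor $O(\lambda^{4/d})$,​ and the radius in (5) tends to infinity. So rescaled columns are eventually columns. Any limit of them has a polynomial that is convex on $R^n$, and has $r=0$.

For an increment $h=(h_a,h_U)$ of $\Theta$,

$$g_\Theta^{-1}g_{\Theta+h}(u)=u+U^{-1}(h_a+h_Uu).\tag{9}$$

Consequently, if also $h/\lambda\to\bar h$, then

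$$\Lambda_\lambda^{-1}g_\Theta^{-1}g_{\Theta+h}\Lambda_\lambda\ \longrightarrow\ \text{translation by }(\bar h_t,0),\tag{10}$$

where $\bar h_t$ is the $t$-part of $\bar h_a$.

*Step 2: positions and scales.* Put $E(\Theta,p)=\pi(p\circ g_\Theta)$. Let $E'$ be its derivative in $\Theta$ at $(0,p_0)$.

The contribution of $P$ to the $\varphi$-part of $E'$ is the identity. The higher terms of $p_0$ send a coordinate of weight $\omega$ only to components of smaller weight. This part of $E'$ is therefore triangular and invertible, so

$$h\mapsto(h_t,E'h)\quad\text{is invertible.}\tag{11}$$

By the implicit function theorem, each nearby row has a frame $\Theta^*$, tending to $0$, such that $E(\Theta^*,p)=0$ and the point $u^*=g_{\Theta^*}^{-1}x$ has zero $t$-part. Let $\rho$ be the largest of the numbers

$$|u_i^*|^{1/\mu_i},\qquad |(p\circ g_{\Theta^*})_\alpha|^{1/(2-[\alpha])}\quad(\alpha\text{ low}).$$

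Then $\rho\to0$ as the row tends to $(p_0,0)$.

If $\rho>0$, let $s$ be the power of two in $[\rho,2\rho)$. Choose $\Theta\in s\mathbb Z^N$ with $|\Theta-\Theta^*|\le s$, and put

$$\hat p=p^{\Theta,s},\qquad\hat x=x^{\Theta,s},\qquad\hat E=E(\Theta,p)/s .$$

If $\rho=0$, put $s=0$ and $\Theta=\Theta^*$, and let these three quantities be zero.

The three quantities are eventually bounded. Moreover, every limit $(\bar p,\bar x)$ of $(\hat p,\hat x)$, along rows with $s>0$ tending to $(p_0,0)$, satisfies

$$\bar p=P+(\text{low terms}),\qquad(\bar p,\bar x_v)\ne(P,0),\qquad\pi\bar p=0 .\tag{12}$$

Indeed, with $\Theta^*$ in place of $\Theta$, boundedness and the first two assertions follow from the choice of $s$. By (10), rounding acts in the limit as a translation in $t$, which fixes $P$ and the $v$-coordinates. Also $E(\Theta,p)=O(s)$. So $\hat E$ is bounded, and a component of $\pi\hat p$ of weight $\omega$ is $O(s^{1-\omega})$.

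A column receives the position $\Theta'$ and the scale $s'$ of the row $(j_yq,y)$. Denote the first two normalized quantities of that row by $\hat q,\hat y$.

*Step 3: the forms.* Count $u_i$ as having order $\mu_i$. We claim that

$$Q(u)=D_q(g_{\Theta'+h}u,\,y)$$

has order 2 in $(h,s',u)$.

First let $h=0$. For the contribution of $j_yq$, all coefficients are bounded, and the coefficient of $u^\alpha$ is $O((s')^{2-[\alpha]})$ when $[\alpha]<2$. This follows from the boundedness of $\hat q,\hat y$ when $s'>0$, and from $\rho=0$ when $s'=0$. The contribution of $q-j_yq$ consists of terms of degree greater than $2d$ in $u-\Lambda_{s'}\hat y$. It therefore has order greater than 4. Finally, the substitution (9) cannot lower the order, because $\mu_i\le1$. This proves the claim.

Put

$$\tilde x=g_{\Theta'+h}\Lambda_\sigma\hat x,\qquad F_0=D_q(\tilde x,y)+r(\tilde x-y).$$

Then $F_0$ is a form of order 2, and its $r$-term has order greater than 2. The trace of $\tilde x$ is $x$, so $F_0^\circ=D$.

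Let $H=(j_{\tilde x}q)\circ g_{\Theta'+h}$. This is the Taylor polynomial of degree $2d$ of $Q$ at $\Lambda_\sigma\hat x$, so $H-Q$ has order greater than 4. Hence $H_\alpha$ is a form of order $\max(0,2-[\alpha])$. For low $\alpha$, it differs from $Q_\alpha$ by a form of order greater than 2.

It follows that $\pi H$ is the sum of $E(\Theta',j_yq)=O(s')$, terms containing a factor $h_i$, and terms of order greater than 2. So $\pi H$ has order 1. Define

$$\begin{aligned}
Z_\alpha&=H_\alpha-\sigma^{2-[\alpha]}\hat p_\alpha&&\text{for low }\alpha,\text{ of order }2-[\alpha],\\
Z_\alpha&=\sigma^{[\alpha]-1}H_\alpha-\sigma\hat p_\alpha&&\text{for the other }\alpha,\text{ of order }1,\\
Z_E&=\pi H-\sigma\hat E&&\text{with components of order }1.
\end{aligned}$$

The traces of these forms are combinations, with bounded multipliers, of the coefficients of $(j_xq-p)\circ g_\Theta$. They lie in $J$. Now set

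$$F=F_0+\|Z_E\|^2+\sum_{\alpha\text{ low}}\big((s')^{[\alpha]}\hat q_\alpha-\sigma^{[\alpha]}\hat p_\alpha\big)Z_\alpha .\tag{13}$$

This is a form of order 2, and $F^\circ\in D+J$.

*Step 4: verification of* (H1). If (H1) fails, there is a sequence of rows and columns tending to the given ones, with

$$0<\lambda\to0,\qquad\min(\sigma,s')/\lambda\to0,\qquad\limsup F/\lambda^2\le0.$$

Pass to a subsequence along which $(h,\sigma,s')/\lambda\to(\bar h,\bar\sigma,\bar s)$ and $(\hat p,\hat x,\hat q,\hat y)\to(\bar p,\bar x,\bar q,\bar y)$. Then $\bar\sigma\bar s=0$.

The polynomials $q^{\Theta',\lambda}$ converge to

$$q_\infty=P+\sum_{\alpha\text{ low}}\bar s^{\,2-[\alpha]}\bar q_\alpha u^\alpha .$$

By Step 1, this is a model. By (10) and Lemma 4(a), the polynomials $q^{\Theta'+h,\lambda}$ have the same limit. After division by $\lambda^2$, the first and third terms of (13) therefore tend to

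$$D_{q_\infty}\big((\bar h_t,0)+\Lambda_{\bar\sigma}\bar x,\ \Lambda_{\bar s}\bar y\big)\qquad\text{and}\qquad\sum_{\alpha\text{ low}}\big(\bar s^2\bar q_\alpha^2+\bar\sigma^2\bar p_\alpha^2\big).$$

Both limits are nonnegative, as is the middle term of (13). So both limits vanish, and $Z_E/\lambda\to0$. By strict convexity, the two arguments of $D_{q_\infty}$ coincide.

- If $\bar\sigma>0$, then $\bar s=0$. Hence $\bar p=P$ and $\bar x_v=0$, contrary to (12).
- If $\bar s>0$, then in the same way $\bar q=P$ and $\bar y_v=0$, contrary to (12).
- If $\bar\sigma=\bar s=0$, then $|\bar h|=1$, $\bar h_t=0$, and $E'\bar h=\lim Z_E/\lambda=0$. This contradicts (11).

*Step 5: verification of* (H2). Fix $(\varrho,\nu)$, and restrict to $s,s'>0$. Rescale the column with frame $\Theta'+s'\nu$ and scale $\varrho s'$. Call the result $(q'',y'',r'')$.

Direct substitution shows that $F_0^{\varrho,\nu}$ is $\varrho^2$ times the kernel $D$, evaluated at the row $(\hat p,\hat x)$ and this column. Each $Z_\alpha^{\varrho,\nu}$ is a nonzero constant times $(j_{\hat x}q''-\hat p)_\alpha$. The other terms of $F^{\varrho,\nu}$ lie in the ideal generated by the magnified $Z$'s. It therefore suffices to prove $D\in\mathcal S+J$ for the new rows and columns.

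These eventually lie in any prescribed neighborhoods of their compact sets of limit points. By Step 1 and (10), each limit column is $(q_*,y_*,0)$ with $q_*$ a model. Pair it with a limit row $(\bar p,\bar x)$.

If $(\bar p,\bar x)\ne(q_*,y_*)$, then

$$D+\sum_\alpha(j_xq-p)_\alpha^2$$

is positive at the pair. Lemma 1(b) gives $D\in\mathcal S+J$ nearby.

If $(\bar p,\bar x)=(q_*,y_*)$, then (12) and Lemma 4(c) show that the column has finite type and smaller index. The induction hypothesis gives $D\in\mathcal S+J$ nearby.

Lemma 1(d) now yields (H2). At the least index, all $k_i=2$, every scale is zero, and (H2) is vacuous. The Digit Lemma completes the induction. ∎

COROLLARY 1. *Let $\mathcal K$ be a compact set of pairs $(p,x)$ in which $p$ is a strictly convex polynomial on $R^n$ of degree at most $d$. Then $D_q(x,y)\in\mathcal S+J$ on $\mathcal K\times\mathcal K$, where $J$ is generated by the coefficients of $q-p$.*

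*Proof.* Theorem 4 applies on the diagonal. Off the diagonal, $D_q(x,y)+\sum(q-p)_\alpha^2$ is positive. Apply Lemma 1(b) and (d). ∎

## 7. *Programs defined by convex polynomials.*

Let $g$ be a convex polynomial. The zero set of $D_g(\cdot,0)$ is a subspace. A finite convex function that is constant on a line is constant on every parallel line. Hence

$$g(z)=f(Lz)+\ell(z),\tag{14}$$

where $\ell$ is affine, $L$ is linear and onto, and $f$ is strictly convex with $f(0)=0$ and $\nabla f(0)=0$. The kernel of $L$ consists of the directions along which $g$ is affine. We represent $f$ and then substitute in (14). The case of affine $g$ is trivial.

*Proof of Theorem 3.* After multiplication by a constant depending only on $n$, we have $f\le1$ on the image of the cube. That image lies in the symmetric convex body $\{u:f(u)\le1,\ f(-u)\le1\}$. By John's ellipsoid theorem, a linear change of coordinates places this body between the balls of radii 1 and $\sqrt n$.

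Thus $0\le f\le1$ on the unit ball, and $\max(f(u),f(-u))\ge1$ for $\|u\|=\sqrt n$. The convex polynomials of degree at most $d$ that vanish at $0$ and have these properties form a compact family. Each member is strictly convex, since it vanishes on no line through $0$.

Apply Corollary 1 to this family and the ball of radius $\sqrt n$. Restrict to $p=q=f$, where $J$ vanishes. Apply Lemma 2 with

$$a(x)=(1,x,f(x)),\qquad b(y)=(\nabla f(y)\cdot y-f(y),\,-\nabla f(y),\,1),\tag{15}$$

and with $e=(1,0,0)$. Taking $y=u$ in (2), we see that the least $\zeta$ with $(1,u,\zeta)\in\Omega_T$ lies between $f(u)-C\theta^T$ and $f(u)$. The constants and the block size depend only on $n$ and $d$. This proves the upper bound.

A polyhedron defined by $k$ inequalities has at most $2^k$ faces. So the associated value function has at most $2^k$ linear pieces on any line. If $g$ is not affine, its second derivative is bounded below by a positive number along some segment in the cube. On this segment, a linear piece within $\varepsilon$ of $g$ has length $O(\sqrt\varepsilon)$. The lower bound follows. ∎

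*Proof of Theorem 1.* What remains is the behavior at infinity.

By convexity, the vectors $e$ for which $f(\tau e)$ has degree at most $k$ form a subspace. Choose a basis adapted to these subspaces, with degrees $k_i$, and define the weights and $\Lambda_s$ as before. The proof of Lemma 3, with $s\to\infty$ and degrees in place of orders, gives

$$f=P+(\text{low terms}),$$

where $P$ is convex, has weight 2, and is positive away from $0$. The polynomials

$$f_\sigma(u)=\sum_\alpha f_\alpha\sigma^{2-[\alpha]}u^\alpha\qquad(\sigma\ge0)$$

are convex. They are strictly convex by the argument for (8).

Let $s\le1$ be the largest power of two for which $\hat x=\Lambda_sx$ lies in the unit cube. As $x\to\infty$, we have $s\to0$ and $|\hat x|\ge1/2$. Define $s'$ and $\hat y$ from $y$ in the same way. Expand $D_{f_{s'}}(u,\hat y)=\sum c_\alpha(y)u^\alpha$, including its affine terms. The $c_\alpha$ are bounded, so

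$$F=\sum_\alpha c_\alpha(y)\,\hat x^\alpha\sigma^{2-[\alpha]}(s')^{[\alpha]}\tag{16}$$

is a form of order 2. Its trace is $K=s^2(s')^2D_f(x,y)$.

Apply the Digit Lemma to neighborhoods of infinity, with $N=0$ and $J=0$. As $\sigma/\lambda\to0$, we have $F/\lambda^2=P(\hat x)+o(1)$. As $s'/\lambda\to0$, we have $F/\lambda^2=D_{f_{s'}}(0,\hat y)+o(1)$. Both main terms are bounded below by a positive constant. This gives (H1).

For (H2), use the forms $Z_\alpha=\sigma\,(f_\sigma-f_s)_\alpha$, which have order 1 and trace zero. We have

$$F^\varrho=D_{f_{\varrho s'}}(\hat x,\Lambda_\varrho\hat y),\qquad Z_\alpha^\varrho=\varrho\,(f_{\varrho s'}-f_s)_\alpha .$$

So (H2) follows from Corollary 1. Hence $K$ is stationary where both points have norm greater than some $R_1$.

By (16), there is $R_2>R_1$ such that $K$ is bounded below by a positive constant when one point has norm at most $R_1$ and the other has norm greater than $R_2$. Where both norms are at most $R_2$, Corollary 1 applies. Lemma 1 now shows that $K$ is stationary on the whole space.

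The quantity $s^2(1+f(x))=s^2+f_s(\hat x)$ lies between two positive constants. Therefore

$$\frac{D_f(x,y)}{(1+f(x))(1+f(y))}\in\mathcal S .$$

Divide the vectors (15) by $1+f(x)$ and $1+f(y)$ respectively, and apply Lemma 2 with $e=(1,0,1)$. Every point $(1,u,f(u))$ lies in $\Omega_\infty$. If $(1,u,\zeta)\in\Omega_T$ and $\zeta\le f(u)$, then (2) with $y=u$ gives

$$f(u)-\zeta\le C\theta^T(1+f(u))^2 .$$

Fix the first coordinate at 1, allow a nonnegative slack to be added to $\zeta$, and substitute in (14). This gives the required system. ∎

## 8. *Programs defined by a smooth convex body.*

A $C^\infty$ semialgebraic function $f$ is analytic. We use the following local form of the Artin–Mazur theorem. Near any point there are an analytic map $w(x)$ with first component $f$, and a polynomial map $G$, such that $G(x,w(x))=0$ and $\partial G/\partial w$ is invertible. Both facts are in [5, Chapter 8].

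Adjoin $1/\det(\partial G/\partial w)$ as a further component of $w$, together with its defining equation. All derivatives of $f$ are then polynomials in $\chi(x)=(x,w(x))$.

LEMMA 5. *Let $f$ be convex, semialgebraic and $C^\infty$ near $x_0$, and affine on no segment through $x_0$. Then $D_f$ is stationary on a product neighborhood of $(x_0,x_0)$.*

*Proof.* Let $\mathcal I$ be the ideal of $\mathcal R$ generated by the components of $\chi(x)-\chi(y)$. We first show that a polynomial in $\chi(x)$ differs from its Taylor polynomial of degree $k$ at $y$ by an element of $\mathcal I^{k+1}$.

Expand $G(\chi(x))=0$ about $\chi(y)$. This expresses $w(x)-w(y)$ as a linear function of $x-y$ plus terms of degree at least two in $\chi(x)-\chi(y)$. The coefficients are bounded functions of $y$. Repeated substitution turns any polynomial in $\chi(x)$ into a polynomial of degree at most $k$ in $x-y$, with coefficients depending on $y$, plus an element of $\mathcal I^{k+1}$. That element is $O(\|x-y\|^{k+1})$, so the polynomial is the Taylor polynomial.

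By convexity, the directions along which $D_f(\cdot,x_0)$ has order at least $k$ form a decreasing sequence of subspaces. By analyticity, their intersection is zero. So all the orders are at most some even $d$.

Put $d'=3d+2$, and let $q_y$ be the Taylor polynomial of $f$ of degree $d'$ at $y$. Use the rows $(j_xf,x)$ and the columns $(q_y,y,r)$, where $r(u)=-\|u\|^{d+2}$. Condition (5) holds for small $\delta$, because

$$\nabla^2q_y(x)=\nabla^2f(x)+O(\|x-y\|^{d'-1}).$$

Apply the preceding Taylor expansion to $f$ and its derivatives. It shows that $D_f-D_{q_y}$ and all generators of $J$ lie in $\mathcal I^{d'+1-2d}=\mathcal I^{d+3}$. Theorem 4 therefore gives, near $(x_0,x_0)$,

$$D_f=S+\|x-y\|^{d+2}+R,\qquad S\in\mathcal S,\quad R\in\mathcal I^{d+3}.$$

Now use the Digit Lemma with $\Theta=\chi(x)-\chi(x_0)$, all scales zero, $J=0$, and $b=d+2$. The kernel $R$ is the trace of a form $R(h)$ of order $b+1$. Write $h=(h_x,h_w)$ and put

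$$F=\|h_x\|^b+\|G(\chi(y)+h)\|^b+R(h).$$

Since $b$ is even, this is a form of order $b$. Invertibility of $\partial G/\partial w$ gives (H1), and (H2) is vacuous. The trace $\|x-y\|^{d+2}+R$ is thus stationary near $(x_0,x_0)$, and so is $D_f$. ∎

*Proof of Theorem 2.* An interval is trivial, so assume the dimension is at least two. The boundary is analytic and compact. It contains no segment, since a maximal segment would extend by analyticity.

For $y\in\partial\Omega$, let $\nu(y)$ be the outer normal with $\nu(y)\cdot y=1$. The kernel $1-\nu(y)\cdot x$ on $\partial\Omega\times\partial\Omega$ is positive off the diagonal. Near a diagonal point, write the boundary as the graph of a convex function $f$. There the kernel is $D_f$ times a bounded positive function of $y$. By Lemmas 5 and 1, it is stationary on $\partial\Omega\times\partial\Omega$.

Apply Lemma 2 with $a(x)=(1,x)$, $b(y)=(1,-\nu(y))$ and $e=(1,0)$, and fix the first coordinate at 1. Then $\Omega\subset\Omega_\infty$. Every $z\in\Omega_T$ satisfies $\nu(y)\cdot z\le1+C\theta^T$ for all $y$. Both conclusions follow. ∎

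## 9. *The perfect duality of the staircase program.*

Suppose all the functions in Program P are convex polynomials. Stack their systems from Theorem 1, constructed through (14).

*Program S. Minimize $\zeta_0$ subject to the staircase systems for $(z,\zeta_j)$, $j=0,\dots,m$, and subject to $\zeta_j\le0$ for $j\ge1$.*

*Program S′. This is the formal linear programming dual of S, with only finitely many nonzero multipliers.*

Perfect duality, in the sense of [6], has two requirements. A program that is consistent with finite value must have a consistent dual. Two consistent dual programs must have the same finite value.

COROLLARY 2. *For convex polynomial data, Programs P and S have the same feasible points $z$ and the same value. The values $M_T$ of the truncations of S increase to $M_P$. If P is inconsistent, so is some truncation. Programs S and S′ are in perfect duality.*

No constraint qualification is involved. The recession argument below is a familiar one for programs of this kind; see [3, 10].

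*Proof.* The first assertion follows from Theorem 1.

We show that if a finite system of convex polynomial inequalities $g_j\le0$ is inconsistent on a subspace $V$, then the system $g_{j,T}\le0$ is inconsistent on $V$ for some $T$. Use induction on the number of inequalities plus $\dim V$.

Suppose all the truncated solution sets are nonempty. They are closed, convex and nested, and their intersection is empty. So they are unbounded and have a common recession direction $e\ne0$. Each $g_{j,T}$, and hence each $g_j$, is nonincreasing along $e$.

A convex polynomial that is nonincreasing on a whole line is affine there. By (14), $g_j$ and all the $g_{j,T}$ have the same constant slope along $e$. If every slope is zero, pass to $V\cap e^\perp$. If some slope is negative, delete that inequality. The remaining system is still inconsistent, since motion along $e$ would repair the deleted inequality without violating the others. In both cases the induction hypothesis gives a contradiction.

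Apply this to the constraints of P. Apply it also after adjoining $g_0\le\gamma$, for each $\gamma<M_P$. This proves the assertions about truncations.

Finally, the feasible points of S′ are exactly the feasible points of the duals of the truncations, extended by zeros. Finite linear programming duality now gives perfect duality. ∎

The construction uses compactness, and it gives no estimate of the block size as the dimension or degree grows. It also makes no claim about the bit length of the five arrays. We do not know whether a transcendental function such as $e^z$ has a staircase description with geometric convergence.
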